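# Saddle-point risk measures of optimal dimension for risk-aware Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-aware $Q$-learning evaluates the risk of each state-action pair through a finite-dimensional stochastic saddle-point problem. We determine which risk preferences can be approximated in this form, and how many variables are required. Every law-invariant convex risk measure that is Lipschitz in some $L_p$ norm, $p<\infty$, can be replaced by a convex saddle-point risk measure with $O((1-\gamma)^{-3/4}\epsilon^{-1/2})$ variables. The replacement changes the optimal $Q$-values by at most $\epsilon$ in every finite Markov decision process with discount factor $\gamma$ and costs in $[0,1]$. This order is optimal, separately for the minimizing and the maximizing variables. In the worst case, a fixed grid of conditional value-at-risk levels needs at least the square of this order.

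*Keywords:* Markov decision processes; Risk measure; Saddle-point; Kusuoka representation; Nonlinear approximation.

## 1 Introduction

A risk measure is a nonlinear function of a probability distribution, so one observed transition does not usually give an unbiased estimate of it. Huang and Haskell [9] address this difficulty with *saddle-point risk measures*,
$$\rho(X)=\min_{y\in\mathcal Y}\max_{z\in\mathcal Z}\mathbb E[G(X,y,z)],$$
where $G$ is convex in $y$ and concave in $z$. Their risk-aware $Q$-learning algorithm (RaQL) stores a vector $(y,z)$ for each state-action pair of a Markov decision process (MDP) and updates it by stochastic approximation.

The scope of this framework is described in [9] through examples and a sufficient condition. Suppose instead that a decision maker brings an arbitrary convex risk measure. Can a saddle-point risk measure reproduce its optimal $Q$-values, and how long must the vector $(y,z)$ be? We answer both questions, with matching bounds in the accuracy and the horizon.

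### 1.1 Literature review

#### 1.1.1 Approximation of risk measures

By Kusuoka's theorem [12], a law-invariant coherent risk measure is a supremum of mixtures of conditional value-at-risk (CVaR). Restricting the mixtures to finitely many levels gives a saddle-point problem [7, 9]. Density and approximation results for Kusuoka representations appear in [16, 22]. In [14], optimal quantization gives rates for comonotonic risk measures, which consist of a single mixture. We treat general convex risk measures, for which fixed levels turn out to be quadratically worse than the optimum.

#### 1.1.2 Elicitation complexity

The number of statistics needed to recover a risk measure exactly by loss minimization is studied in [4, 6], and for convex losses in [3]. Our Lemma 5.6 adapts the subgradient argument of [3] to games. Our problem differs in that error is allowed and is measured after dynamic programming. Moreover, the value of the game must itself be a risk measure.

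#### 1.1.3 Risk-aware MDPs

We use the nested model of [19]. Saddle-point risk measures are extended to Markov games in [10]. The mini-batch approach of [21] instead obtains unbiased estimates from several transitions at once. Our dependence on the horizon comes from a nonlinear version of the total variance argument for risk-neutral MDPs [1].

### 1.2 Contributions

1. **Universality.** A law-invariant convex risk measure can be matched to every accuracy exactly when it is continuous in law on the range of the value functions. Under an $L_p$ Lipschitz condition, $O((1-\gamma)^{-3/4}\epsilon^{-1/2})$ variables suffice. The approximant is again convex and does not depend on the MDP.
2. **Matching lower bounds.** One coherent risk measure needs this many minimizing variables, however many maximizing variables are allowed. Another has the same property with the roles exchanged.
3. **Separation from fixed grids.** For absolute semi-deviation, any approximant based on fixed CVaR levels needs $\Omega((1-\gamma)^{-3/2}\epsilon^{-1})$ of them.

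Section 2 fixes notation, and Section 3 develops a calculus of saddle-point representations. Section 4 gives the construction and the main results. Section 5 contains the proofs, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Risk measures

We work on a standard atomless probability space, with $U$ uniform on $(0,1)$. A *risk measure* is a law-invariant, monotone map $\rho:L_\infty\to\mathbb R$ with $\rho(0)=0$ and $\rho(X+t)=\rho(X)+t$ for $t\in\mathbb R$. It is *coherent* if it is also convex and positively homogeneous.

**Assumption 2.1.** The risk measure $\rho$ is convex, and there are $\kappa\ge1$ and $1\le p<\infty$ such that $|\rho(X)-\rho(Y)|\le\kappa\|X-Y\|_p$ for all $X,Y\in L_\infty$.

This holds for every coherent risk measure that is finite on some $L_p$ with $p<\infty$ [20].

Let $q=q_X$ be the *nonincreasing* quantile function of $X$. For $u\in[0,1]$, define
$$A_X(u)=\int_0^u q=\min_y\{uy+\mathbb E(X-y)_+\}.\tag{2.1}$$
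Thus $A_X(u)/u$ is CVaR with tail probability $u$ [18], and we call $u$ a *level*. The function $A_X(u)$ is concave in $u$, and it is convex and monotone in $X$. It satisfies $A_X(u)\ge\mathbb E[X1_B]$ whenever $\mathbb P(B)=u$.

We also use the scaled tail variance
$$V_X(u)=u\int_0^uq^2-A_X(u)^2=u\min_m\int_0^u(q-m)^2=\frac12\int_0^u\!\!\int_0^u(q(t)-q(t'))^2\,dt\,dt'.\tag{2.2}$$
Its derivative $\int_0^u(q(t)-q(u))^2dt$ is nondecreasing, so $V_X$ is convex.

**Fact 2.2** ([5, Section 4.5], [11]). If $\rho$ is a convex risk measure and $A_X\le A_Y$ on $[0,1]$, then $\rho(X)\le\rho(Y)$. In particular, $\rho(Y)\ge\mathbb EY$.

### 2.2 Risk-aware MDPs

Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. For a finite MDP with costs $c(s,a)\in[0,1]$, let
$$[\mathcal T_\rho Q](s,a)=c(s,a)+\gamma\rho\Big(\min_{a'}Q(s',a')\Big),\qquad s'\sim P(\cdot\,|\,s,a).$$
This operator is a monotone $\gamma$-contraction, and its fixed point $Q^\rho$ takes values in $[0,H]$. For a constant $t\ge0$, iteration gives
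$$\mathcal T_\rho Q\ge Q-t\ \Rightarrow\ Q^\rho\ge Q-tH,\qquad \mathcal T_\rho Q\le Q+t\ \Rightarrow\ Q^\rho\le Q+tH.\tag{2.3}$$

We compare two risk measures by
$$\Delta_\gamma(\rho,\tilde\rho)=\sup\|Q^\rho-Q^{\tilde\rho}\|_\infty,$$
where the supremum is over all such MDPs. This distance involves only the set $\mathcal L_H$ of random variables with values in $[0,H]$.

## 3 Saddle-point risk measures

**Definition 3.1.** A map $R:\mathcal L_H\to\mathbb R$ is a *saddle-point functional of type $(d_1,d_2)$* if
$$R(X)=\min_{y\in\mathcal Y}\max_{z\in\mathcal Z}\mathbb E[G(X,y,z)].$$
Here $\mathcal Y\subset\mathbb R^{d_1}$ and $\mathcal Z\subset\mathbb R^{d_2}$ are compact and convex, and $G$ is Lipschitz on $[0,H]\times\mathcal Y\times\mathcal Z$, convex in $y$, and concave in $z$.

The *dimension* of the representation is $d_1+d_2$. Its *size* is a common bound on the dimension, the Lipschitz constant, $|G|$, and the norms of the points of $\mathcal Y\times\mathcal Z$. A *saddle-point risk measure* is a risk measure whose restriction to $\mathcal L_H$ is such a functional.

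The next theorem lets us compose these functionals without losing convexity-concavity of the integrand. It is proved in the Appendix.

**Theorem 3.2.** *Let $R_1,\dots,R_k$ be saddle-point functionals whose dimensions sum to $d$. The following are also saddle-point functionals.*

*(i) Any affine function of $R_1,\dots,R_k$, with dimension at most $d$.*

*(ii) The map*
$$X\mapsto\max_{z\in\mathcal Z_0}\Big\{\min_{y\in\mathcal Y_0}\mathbb E[G_0(X,y,z)]+\sum_i\lambda_i(z)R_i(X)\Big\},$$
*with dimension at most $d_0+2d$. Here $G_0$ is an integrand of dimension $d_0$ as in Definition 3.1, and the $\lambda_i$ are affine.*

*(iii) The map $(F_1-F_2)(R_1,\dots,R_k)$, with dimension at most $2k+4d$. Here $F_1,F_2$ are convex and Lipschitz on a bounded box containing the range of $(R_1,\dots,R_k)$.*

*In each case the size is polynomial in $k$, the input sizes, and bounds on the remaining data and their Lipschitz constants.*

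The following two applications will be used. In both, $R$ has dimension $d$.

**Example 3.3 (CVaR at a computed level).** Suppose $R$ takes values in $[0,1]$. By (2.1),
$$-A_X(R(X))=\max_{z\in[0,H]}\{-\mathbb E(X-z)_+-zR(X)\}.$$
Hence $A_X(R(X))$ has dimension at most $1+2d$. The same holds for $A_{X^2}(R(X))$, using $z\in[0,H^2]$.

**Example 3.4 (Excess over a computed threshold).** We have
$$\mathbb E(X-R(X))_+=\max_{z\in[0,1]}\Big\{\min_{y\in[0,H]}\mathbb E[(X-y)_++zy]-zR(X)\Big\},$$
because the expression in braces equals $\int_0^z(q-R(X))$. The dimension is at most $2+2d$. This extends the semi-deviation formula in [9], where $R$ is the mean.

## 4 The approximating risk measure

### 4.1 Description of the construction

Let $\rho$ satisfy Assumption 2.1, and let $0<\epsilon\le H$.

**Step 0: Parameters.** Set
$$\delta=\frac{\epsilon}{8\kappa H^{3/2}},\quad \eta=\delta\sqrt H,\quad \beta=\frac{\delta}{\sqrt H},\quad r=\frac89,\quad K=\lceil2p\log_2(1/\delta)\rceil .$$
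Then
$$\beta H=\eta\le\tfrac18,\qquad H2^{-K/p}\le H\delta^2\le\eta.\tag{4.1}$$

**Step 1: Nodes.** For $b\in\{2^{-1},\dots,2^{-K}\}$ and $0\le j\le K$, put
$$\omega_b=b^{-1/(2p)},\qquad\delta_b=\delta\sqrt{\omega_b},\qquad h_{b,j}=2^{-j}/\lceil\delta_b^{-1/2}\rceil .$$
A *node* is a pair $\nu=(b,u)$ with $u\in[b,2b]\cap b(1+h_{b,K}\mathbb Z)$. Its *generation* is the least $j\ge0$ such that $u\in b(1+h_{b,j}\mathbb Z)$. The node levels divide $[0,1]$ into cells of length at most $2^{-K}$.

**Step 2: Scores.** For $\theta>0$, let $f_\theta(x)=x+\theta x^2$ if $x\ge-1/(2\theta)$, and $f_\theta(x)=-1/(4\theta)$ otherwise. This is the truncation used for monotone mean-variance preferences [13]. A node $\nu=(b,u)$ of generation $j$ has the score
$$\ell_\nu(X)=r^j\eta\omega_bb+\inf_{m\in\mathbb R}\{um+A_{f_\theta(X-m)}(u)\},\qquad\theta=\frac{r^j\beta u}{2b}.\tag{4.2}$$

**Step 3: Risk.** For a vector $\ell$ indexed by the nodes, define
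$$\Phi(\ell)=\inf\{\rho(Y):A_Y(u)\ge\ell_\nu\text{ for every node }\nu=(b,u)\},$$
and set
$$\tilde\rho(X)=\Phi(\ell(X))-\Phi(\ell(0)).\tag{4.3}$$

Each score is $A_X(u)$ plus a small bonus that is larger for earlier generations. For any given $X$, the bonuses make most constraints in $\Phi$ redundant. The others lie where $A_X$ bends sharply, as in adaptive dyadic approximation [2]. We will locate them by Example 3.4 and evaluate them by Example 3.3. The same variables therefore serve different levels for different distributions.

### 4.2 Main results

**Theorem 4.1 (Upper bound).** *Suppose Assumption 2.1 holds and $0<\epsilon\le H$. Then $\tilde\rho$ in (4.3) is a convex saddle-point risk measure with $\Delta_\gamma(\rho,\tilde\rho)\le\epsilon$. It has a representation with*
$$d_1+d_2\le C_p\sqrt\kappa\,H^{3/4}\epsilon^{-1/2}$$
*and size at most $\delta^{-C_p}$, where $C_p$ depends only on $p$.*

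For the lower bounds, let $X'$ be an independent copy of $X$, let $0<\iota\le1$, and define
$$\rho_1(X)=\mathbb E\max\{X,X'\},\qquad \rho_2(X)=\mathbb EX+\max_{1/4\le u\le3/4}\frac{A_X(u)-u\,\mathbb EX}{4u(1-u)},$$
$$\rho_{AS}(X)=\mathbb EX+\iota\,\mathbb E(X-\mathbb EX)_+ .$$
All three are coherent and satisfy Assumption 2.1 with $p=1$ and $\kappa=4$. For $\rho_2$, this holds because it is a maximum of convex combinations of the mean and $A_X(u)/u$.

**Theorem 4.2 (Lower bound).** *Let $\gamma\ge1/2$ and $0<\epsilon<H/16$. Let $\tilde\rho$ be any saddle-point risk measure of type $(d_1,d_2)$, convex or not. For each $i\in\{1,2\}$,*
$$\Delta_\gamma(\rho_i,\tilde\rho)\le\epsilon\quad\Longrightarrow\quad d_i+1\ge\frac{H^{3/4}\epsilon^{-1/2}}{256}.$$

**Theorem 4.3 (Fixed CVaR levels).** *Let $\gamma\ge1/2$ and $0<\epsilon<H/16$. Suppose a risk measure $\tilde\rho$ is a function of the CVaRs at $k$ fixed levels, and $\Delta_\gamma(\rho_{AS},\tilde\rho)\le\epsilon$. Then $k+1\ge\iota H^{3/2}/(2048\,\epsilon)$.*

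**Corollary 4.4 (Universality).** *A convex risk measure is a $\Delta_\gamma$-limit of convex saddle-point risk measures if and only if it is continuous on $\mathcal L_H$ under convergence in law.*

**Remark 4.5.** In Theorem 4.1, a policy that is optimal for $\tilde\rho$ is $2\epsilon$-optimal for $\rho$. To see this, apply the bound to the original MDP and to the one-action MDP obtained by fixing that policy.

The size bound ensures that stochastic approximation [15] evaluates $\tilde\rho$ with polynomially many samples. Our constants are large, and we claim no gain in running time. The lower bounds concern representations with one observation per integrand, as in [9], and do not apply to mini-batch methods. None of our proofs uses the convergence theorems of [9].

## 5 Proofs of main results

### 5.1 Upper bound

We prove Theorem 4.1 in five steps.

**Step 1: Convexity and the one-step error.** The function $f_\theta$ is convex and nondecreasing, and $f_\theta(x)\ge x$. The expression minimized in (4.2) is therefore jointly convex in $(X,m)$ and at least $A_X(u)$. Hence $\ell_\nu$ is finite, law-invariant, monotone and convex, with $\ell_\nu(X+t)=\ell_\nu(X)+tu$.

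Let $X\in\mathcal L_H$. Since $\theta\le1/(8H)$, for $m\le2H$ that expression equals $A_X(u)+\theta\int_0^u(q-m)^2$. It has a local, and hence global, minimum at $m=A_X(u)/u\le H$. Thus
$$\ell_\nu(X)=\Lambda_{b,j}(u):=A_X(u)+r^jW_b(u),\qquad W_b(u):=\eta\omega_bb+\frac\beta{2b}V_X(u).\tag{5.1}$$

**Lemma 5.1.** *The function $\Phi$ is finite, nondecreasing, convex, and $2^K$-Lipschitz in the supremum norm. The map $\tilde\rho$ is a convex risk measure. For $X\in\mathcal L_H$ and $m\in\mathbb R$,*
$$\rho(X)-3\kappa\eta\le\tilde\rho(X)\le\rho\big(X+\beta(X-m)^2\big)+3\kappa\eta.\tag{5.2}$$

*Proof.* Large constants $Y$ are feasible in the definition of $\Phi$. The constraint at $u=1$ bounds $\mathbb EY$, and hence $\rho(Y)$, from below. So $\Phi$ is finite.

Clearly $\Phi$ is nondecreasing, and adding $tu$ to each coordinate $\ell_{(b,u)}$ adds $t$ to $\Phi$. Since every node has $u\ge2^{-K}$, the Lipschitz bound follows.

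We may restrict $Y$ to nonincreasing functions of $U$. On this cone $A_Y(u)$ is linear in $Y$, so $\Phi$ is convex. The properties of $\ell_\nu$ now show that $\tilde\rho$ is a convex risk measure.

Let $\bar q$ be obtained by averaging $q$ over each cell. Then $A_{\bar q(U)}$ interpolates $A_X$ linearly between the cell endpoints. If $Y$ is feasible for $\ell(X)$, concavity gives $A_Y\ge A_{\bar q(U)}$. The oscillations of $q$ on the cells sum to at most $H$, so $\|\bar q-q\|_p\le H2^{-K/p}\le\eta$. Fact 2.2 yields
$$\Phi(\ell(X))\ge\rho(X)-\kappa\eta.$$

Next take $Y=q(U)+\beta(q(U)-m)^2+\eta\max\{U,2^{-K}\}^{-1/(2p)}$. At each node,
$$A_Y(u)\ge\mathbb E[Y1_{U\le u}]\ge A_X(u)+\beta V_X(u)/u+\eta\omega_bb\ge\ell_\nu(X).$$
Since $\|U^{-1/(2p)}\|_p\le2$, we obtain
$$\Phi(\ell(X))\le\rho\big(X+\beta(X-m)^2\big)+2\kappa\eta.$$
Taking $X=0$ and $m=0$ in these two bounds gives $-\kappa\eta\le\Phi(\ell(0))\le2\kappa\eta$, and (5.2) follows. ∎

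**Step 2: Propagating the error through the MDP.**

**Lemma 5.2.** $\Delta_\gamma(\rho,\tilde\rho)\le\epsilon$.

*Proof.* Fix an MDP and write $\tilde Q=Q^{\tilde\rho}$. The left side of (5.2), together with (2.3), gives $Q^\rho\le\tilde Q+3\kappa\eta H\le\tilde Q+\epsilon$.

For the other direction, let $\psi(x)=x+2\beta x^2$. Given $X\in\mathcal L_H$, put
$$m=\tilde\rho(X),\qquad\lambda=\psi'(m)\in[1,2],\qquad Z=X-m+\beta(X-m)^2.$$
Then $\psi(X)\ge\psi(m)+\lambda Z$, and $\rho(Z)\ge-3\kappa\eta$ by (5.2). Convexity and $\rho(0)=0$ imply $\rho(\lambda Z)\ge\lambda\rho(Z)$. Therefore
$$\rho(\psi(X))\ge\psi(m)-6\kappa\eta.$$

Apply this to $X=\min_{a'}\tilde Q(s',a')$, so that $\tilde Q(s,a)=c+\gamma m$ with $c=c(s,a)$. Convexity of the square gives $(c+\gamma m)^2\le Hc^2+\gamma m^2\le H+\gamma m^2$. Since $\psi$ is increasing on $[0,H]$,
$$[\mathcal T_\rho\psi(\tilde Q)](s,a)\ge c+\gamma\psi(m)-6\kappa\eta\ge\psi(\tilde Q(s,a))-2\beta H-6\kappa\eta.$$
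By (2.3) and (4.1), $Q^\rho\ge\psi(\tilde Q)-8\kappa\eta H\ge\tilde Q-\epsilon$. ∎

**Step 3: Removing redundant nodes.** Fix $X\in\mathcal L_H$. Let $\nu=(b,u)$ have generation $j\ge1$, and write $h=h_{b,j}$. Its *parents* $(b,u\pm bh)$ are nodes of smaller generation. Call $\nu$ *redundant* if its score is at most the average of its parents' scores. All other nodes, including those of generation zero, are *active*.

Suppose $\hat\ell\le\ell(X)$, with equality at every active node. If $Y$ is feasible for $\hat\ell$, then concavity of $A_Y$ and induction on the generation show that $Y$ is feasible for $\ell(X)$. Hence
$$\Phi(\hat\ell)=\Phi(\ell(X)).\tag{5.3}$$

For each $b$, put
$$\mu_b=A_X(b)/b,\qquad\sigma=\sqrt{H\omega_b},\qquad e(t)=1+\frac{\mu_b-q(t)}\sigma.$$
The function $e$ is nondecreasing, and $1\le e\le1+\sqrt H\le2^K$ on $(b,1)$. Let $I=(u-bh,u+bh)$, and write $\operatorname{osc}_Ie=\sup_Ie-\inf_Ie$.

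**Lemma 5.3.** *The node $\nu$ is redundant if*
$$24\,h\operatorname{osc}_Ie\le r^j\delta_b\Big(1+\frac1b\int_b^ue^2\Big).\tag{5.4}$$

*Proof.* First,
$$A_X(u)-\tfrac12\big[A_X(u-bh)+A_X(u+bh)\big]\le\tfrac12\,bh\sigma\operatorname{osc}_Ie.$$
Next, $W_b$ is positive and convex. So the average bonus of the parents in (5.1) exceeds the bonus of $\nu$ by at least $(r^{j-1}-r^j)W_b(u)=r^jW_b(u)/8$.

The double integral in (2.2) and Jensen's inequality give $V_X(u)\ge b\int_b^u(\mu_b-q)^2$. Since $\eta\omega_b=\delta_b\sigma$ and $\beta=\delta_b/\sigma$,
$$W_b(u)\ge\frac{\delta_b\sigma b}2\Big(1+\frac1b\int_b^u(e-1)^2\Big)\ge\frac{\delta_b\sigma b}6\Big(1+\frac1b\int_b^ue^2\Big).$$
The last step uses $e^2\le2(e-1)^2+2$ and $u\le2b$. Under (5.4), the gain in the bonus thus covers the loss in $A_X$. ∎

**Step 4: Locating the active nodes.** Let $D(\xi)$ be the length of the initial interval $\{t\in(0,1):e(t)<\xi\}$. Let $\tau(x,x')$ be the average of $D$ over $[x,x']$. Explicitly,
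$$\tau(x,x')=\frac{\mathbb E\big(X-\mu_b+\sigma(x'-1)\big)_+-\mathbb E\big(X-\mu_b+\sigma(x-1)\big)_+}{\sigma(x'-x)}.\tag{5.5}$$

For each $b$, each $1\le j\le K$ and each $0\le n\le K$, set
$$M=M_{b,j,n}=\big\lceil24\,\delta_b^{-1/2}(2r^3)^{-j/5}2^{-n/5}\big\rceil,\qquad x_i=2^n(1+i/M).$$
The *pointers* of $(b,j)$ are the following functions of $X$, for all such $n$ and $0\le i\le M$:
$$\tau(x_i,x_{i+1})\qquad\text{and}\qquad\tau_*+ibh_{b,j},\quad\text{where }\tau_*=\max\{b,\tau(2^{n-1},2^n)\}.$$

**Lemma 5.4.** *There are $O_p(\delta^{-1/2})$ pointers in total. If $(b,u)$ is active and has generation $j\ge1$, then some pointer of $(b,j)$ lies in $[u-bh,u+bh]$.*

*Proof.* We have $2r^3>1$ and $\delta_b^{-1/2}=\delta^{-1/2}b^{1/(8p)}$. Summing geometric series over $b$, $j$ and $n$ bounds the number of pointers by $O_p(\delta^{-1/2})+O(K^3)=O_p(\delta^{-1/2})$.

Suppose no pointer of $(b,j)$ lies in the stated interval. Choose $n$ with $2^n\le\inf_Ie<2^{n+1}$.

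If $\operatorname{osc}_Ie\ge2^{n+1}/M$, then some $[x_i,x_{i+1}]$ with $i\le M$ is contained in $[\inf_Ie,\sup_Ie]$. On its interior $D$ takes values in $I$, so its average is a pointer in the stated interval. This contradiction shows that
$$\operatorname{osc}_Ie<2^{n+1}/M.$$

Also $\tau_*\le u-bh$, because $D(2^n)\le u-bh$ and $b\le u-bh$. The pointers of the second kind all miss the interval, so $u-\tau_*>Mbh$. For $t>\tau_*\ge D(2^{n-1})$ we have $e(t)\ge2^{n-1}$. Using $1+x\ge x^{2/3}$, we get
$$1+\frac1b\int_b^ue^2\ge1+Mh4^{n-1}\ge\tfrac14(Mh)^{2/3}2^{4n/3}.$$

These two estimates imply (5.4) provided that
$$M^5\ge192^3\,h\,2^{-n}r^{-3j}\delta_b^{-3}.$$
This holds because $h\le2^{-j}\delta_b^{1/2}$ and $24^5>192^3$. Hence the node is redundant. ∎

**Step 5: Assembling the saddle-point problem.** In this step, "polynomial" means at most $\delta^{-O_p(1)}$. By (4.1), $H$, $2^K$ and the number of nodes are polynomial.

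Fix $b$ and $j\ge1$. Split the nodes $(b,u)$ of generation $j$ alternately into two classes. Within one class, consecutive intervals $[u-bh,u+bh]$ are $2bh$ apart. Each nonempty class therefore has a continuous piecewise linear map $\chi:\mathbb R\to[b,2b]$, with slopes $0$ and $2$, that equals $u$ on each of these intervals.

The *probes* of $(b,j)$ are the images of its pointers under these maps. The probes of $(b,0)$ are the constant levels of its generation-zero nodes. By Lemma 5.4 there are $O_p(\delta^{-1/2})$ probes in total. Moreover, if $(b,u)$ is active and has generation $j$, then $u$ is the value of some probe of $(b,j)$.

On $[b,2b]$ we have $0\le V_X'\le2bH^2$, so $\Lambda_{b,j}$ is $2H$-Lipschitz there. For a node $\nu=(b,u)$ of generation $j$, define
$$\hat\ell_\nu=\max_{\alpha\text{ a probe of }(b,j)}\{\Lambda_{b,j}(\alpha)-2H|\alpha-u|\}.\tag{5.6}$$
Then $\hat\ell\le\ell(X)$, with equality at every active node. By (5.3), the identity $\tilde\rho(X)=\Phi(\hat\ell)-\Phi(\ell(0))$ holds exactly on $\mathcal L_H$.

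Since $X\ge0$, we have $V_X(\alpha)=\alpha A_{X^2}(\alpha)-A_X(\alpha)^2$. Thus $\Phi(\hat\ell)$ is a fixed function $F$ of the statistics
$$\alpha,\qquad A_X(\alpha),\qquad A_{X^2}(\alpha),$$
where $\alpha$ ranges over the probes.

Each statistic is a saddle-point functional of bounded dimension and polynomial size. Indeed, $\mu_b$ has dimension one by (2.1), and Example 3.4 then covers (5.5). A nonconstant probe is a piecewise linear function of one quantity (5.5), with polynomially many pieces and bounded slopes, so Theorem 3.2(iii) covers $\alpha$. Example 3.3 covers the other two statistics.

It remains to write $F$ as a difference of convex functions, which we do by the composition principle of [8]. Each expression in braces in (5.6) is a quadratic polynomial in the statistics minus $2H|\alpha-u|$. It therefore has the form $g_i-g_i'$, where $g_i,g_i'$ are convex and have polynomial bounds and Lipschitz constants on the box of statistics. There are polynomially many indices $i$.

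We have $F=\Psi(g-g')$, where $\Psi$ is $\Phi$ composed with the maxima in (5.6). By Lemma 5.1, $\Psi$ is a supremum of affine functions whose slopes satisfy $|\lambda_i|\le2^K$. Hence $F+2^K\sum_i(g_i+g_i')$ is a supremum of the convex functions
$$\text{constant}+\sum_i\big[(2^K+\lambda_i)g_i+(2^K-\lambda_i)g_i'\big].$$
So $F$ is a difference of convex functions with polynomial bounds and Lipschitz constants.

Theorem 3.2(iii) now represents $\tilde\rho$ with polynomial size and dimension $O_p(\delta^{-1/2})=O_p(\sqrt\kappa\,H^{3/4}\epsilon^{-1/2})$. With Lemmas 5.1 and 5.2, this proves Theorem 4.1. ∎

### 5.2 Lower bounds

Throughout this subsection, $\gamma\ge1/2$, $0<\epsilon<H/16$, and $\sigma_0=\sqrt H/4$.

**Step 1: Amplifying a one-step error.** A centered random walk with steps of size $\sqrt H$ remains in $[0,H]$ for about $H$ periods. We use such a walk to repeat the same error.

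**Lemma 5.5.** *Let $\rho$ be coherent, and let $\tilde\rho$ be a risk measure with $\Delta_\gamma(\rho,\tilde\rho)\le\epsilon$. Then $|\rho(X)-\tilde\rho(X)|\le8\epsilon/H$ for every $X$ with finitely many values in $[0,\sigma_0]$.*

*Proof.* Put $\xi=X-\tilde\rho(X)$ and $E=|\rho(\xi)|$. Then $|\xi|\le\sigma_0\le H/4$ and $\tilde\rho(\xi)=0$.

Consider the one-action process on $[0,H]$ with cost $x/H$ in state $x$. It moves to $x+\xi$ if $|x-H/2|<H/4$, and otherwise stays at $x$. Its value under $\tilde\rho$ is exactly $x$, since $x/H+\gamma x=x$. Let $v$ be its value under $\rho$.

Define
$$\zeta=H\min\{E/8,1/16\},\qquad\varphi(x)=1-\frac{16(x-H/2)^2}{H^2},\qquad w(x)=x\pm\zeta\varphi(x),$$
where the sign is that of $\rho(\xi)$. At absorbing states, $\pm(\mathcal T_\rho w-w)=-\zeta\varphi/H\ge0$.

At the other states, $w'(x)\ge1/2$ and
$$w(x+\xi)=w(x)+w'(x)\xi\mp16\zeta\xi^2/H^2.$$
The last term has absolute value at most $\zeta/H$. Positive homogeneity gives
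$$\pm(\mathcal T_\rho w-w)(x)\ge\gamma E/2-2\zeta/H\ge0.$$
The implications (2.3) also hold for bounded functions on $[0,H]$, so $|v(H/2)-H/2|\ge\zeta$.

Unroll the process from $H/2$ for $n$ periods and make the leaves absorbing. This is a finite MDP, and each of the two root values changes by at most $\gamma^nH$. Letting $n\to\infty$ gives $\zeta\le\epsilon<H/16$. Hence $E\le8\epsilon/H$. ∎

**Step 2: Bounding the curvature of a saddle-point functional.** For $t\in[-1,1]^{N-1}$, let $P_t$ be the law on the points $x_i=\sigma_0(i+\frac12)/N$, $0\le i<N$, determined by
$$P_t(X\ge x_i)=S_i:=1-\frac iN+\frac{t_i}{2N},\qquad1\le i<N.$$
It depends affinely on $t$. Viewing a functional $R$ as a function of the law, write
$$\mathcal D_tR=R(P_t)+R(P_{-t})-2R(P_0).$$
Under the hypotheses of Lemma 5.5,
$$|\mathcal D_t\rho-\mathcal D_t\tilde\rho|\le32\epsilon/H.\tag{5.7}$$

**Lemma 5.6.** *Let $R$ have type $(d_1,d_2)$. There are subspaces $L_1,L_2\subset\mathbb R^{N-1}$, of codimensions at most $d_1$ and $d_2$, such that for $t\in[-1,1]^{N-1}$,*
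$$t\in L_1\Rightarrow\mathcal D_tR\ge0,\qquad t\in L_2\Rightarrow\mathcal D_tR\le0.$$

*Proof.* Let $(y^*,z^*)$ be a saddle-point for $P_0$. Each $G(x_i,\cdot,z^*)$ is convex and Lipschitz, so it extends to a finite convex function on $\mathbb R^{d_1}$. The optimality condition provides subgradients $g_i$ of these functions at $y^*$ such that
$$\Big\langle\sum_iP_0(x_i)g_i,\,y-y^*\Big\rangle\ge0\quad\text{for all }y\in\mathcal Y.$$

Define $L_1$ by the $d_1$ linear equations $\sum_i(P_t-P_0)(x_i)g_i=0$. For $t\in L_1$, the point $y^*$ still minimizes $\mathbb E_{P_{\pm t}}G(X,\cdot,z^*)$. Thus $R(P_{\pm t})\ge\mathbb E_{P_{\pm t}}G(X,y^*,z^*)$. Adding the two inequalities gives $\mathcal D_tR\ge0$.

For $L_2$, apply the same argument to $-R$, which has type $(d_2,d_1)$. ∎

**Step 3: Proving Theorem 4.2 for $\rho_1$.** Take $N=2(d_1+1)$ and apply Lemma 5.6 to $\tilde\rho$. As in the theory of widths [17], choose a vertex $t$ of $L_1\cap[-1,1]^{N-1}$. At least $\dim L_1\ge N/2$ of its coordinates equal $\pm1$.

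For $X\ge0$ with survival function $S$, we have $\rho_1(X)=\int_0^\infty(2S-S^2)$. Therefore
$$-\mathcal D_t\rho_1=\frac{\sigma_0}{2N^3}\sum_it_i^2\ge\frac{\sigma_0}{4N^2}.$$
Since $\mathcal D_t\tilde\rho\ge0$, (5.7) gives $(d_1+1)^2\ge H^{3/2}/(2048\,\epsilon)$, which implies the claim.

**Step 4: Proving Theorem 4.2 for $\rho_2$.** Take $N=8(d_2+1)$. There are $4d_2+3$ indices with $N/4<i<3N/4$. So we can choose $t\in L_2$ supported on these indices, with $\sum_it_i=0$ and $\|t\|_\infty=1$.

By homogeneity, we first compute with $\sigma_0$ replaced by $1$. The laws $P_0$ and $P_{\pm t}$ have mean $1/2$. Put $T_i=t_i/2+\sum_{l>i}t_l$. Under $P_t$,
$$\mathbb P(X>i/N)=S_i,\qquad\mathbb E(X-i/N)_+=\tfrac12(1-i/N)^2+\frac{T_i}{2N^2}.$$
Hence $y=i/N$ is a minimizer in (2.1) at level $S_i$, and
$$A_X(S_i)-\frac{S_i}2=\frac{S_i(1-S_i)}2+\frac{t_i^2+4T_i}{8N^2}.\tag{5.8}$$

Under $P_0$, the function $A_X$ interpolates $u-u^2/2$ linearly between multiples of $1/N$. So $\rho_2(P_0)=5/8$. Taking $i=3N/4$ in (5.8) gives $\rho_2(P_{\pm t})\ge5/8$.

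Now choose $i$ with $|t_i|=1$, and replace $t$ by $-t$ if necessary so that $T_i\ge0$. Since $S_i\in[1/4,3/4]$ and $4S_i(1-S_i)\le1$, (5.8) gives $\rho_2(P_t)\ge5/8+1/(8N^2)$.

Restoring the scale, $\mathcal D_t\rho_2\ge\sigma_0/(8N^2)$, whereas $\mathcal D_t\tilde\rho\le0$. By (5.7), $(d_2+1)^2\ge H^{3/2}/(256^2\epsilon)$. This completes the proof of Theorem 4.2. ∎

**Step 5: Proving Theorem 4.3.** Let $h=1/(8(k+1))$. Some interval $(u-h,u+h)\subset[1/4,1/2]$ contains none of the $k$ levels. Put
$$X=\sigma_01_{U<u},\qquad Y=\tfrac12\sigma_0(1_{U<u-h}+1_{U<u+h}).$$
Then $A_X=A_Y$ outside this interval, so $\tilde\rho(X)=\tilde\rho(Y)$. Both means equal $\sigma_0u$, and
$$\rho_{AS}(X)-\rho_{AS}(Y)=\iota\sigma_0\big[u(1-u)-(u-h)(1-u)-h(1-2u)\big]=\iota\sigma_0hu\ge\frac{\iota\sqrt H}{128(k+1)}.$$
By Lemma 5.5, the left side is at most $16\epsilon/H$. Rearranging proves the theorem. ∎

## 6 Conclusion

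Saddle-point risk measures approximate every convex risk measure that is continuous in law, uniformly over finite MDPs. Under an $L_p$ Lipschitz condition, the worst-case number of variables per state-action pair is $\Theta((1-\gamma)^{-3/4}\epsilon^{-1/2})$. The saving over a fixed Kusuoka grid comes from letting the saddle-point problem choose its own CVaR levels.

Three refinements remain open. Our approximant need not be positively homogeneous, even when the target is coherent. Its integrand need not be jointly convex in $(x,y)$, a property that would be useful in stochastic programming. Finally, we do not know whether the optimal dimension is compatible with an optimal sample complexity for the inner loop.

## Appendix

**Proof of Theorem 3.2.** (i) For a sum, add the integrands on the product of the domains. For a negative multiple, exchange the players using the minimax theorem.

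(ii) Choose $L\ge0$ so that $\mu_i(z)=\lambda_i(z)+L\ge1$ on $\mathcal Z_0$ for all $i$. Let $(G_i,\mathcal Y_i,\mathcal Z_i)$ represent $R_i$. The minimizer chooses from $\mathcal Y_0\times\dots\times\mathcal Y_k$, and the maximizer from the compact convex set
$$\{(z,w_1,\dots,w_k):z\in\mathcal Z_0,\ w_i\in\mu_i(z)\mathcal Z_i\}.$$
Use the integrand
$$G_0(x,y,z)+\sum_i\mu_i(z)\,G_i\big(x,y_i,w_i/\mu_i(z)\big).$$
It is convex in the minimizing variables. It is jointly concave in the maximizing variables, since the perspective of a concave function is concave. Because $\mu_i\ge1$, it is Lipschitz with a polynomially bounded constant.

For fixed $z$, the game separates and has value $\min_y\mathbb EG_0+\sum_i\mu_i(z)R_i$. Maximize over $z$, and then subtract $L\sum_iR_i$ using (i).

(iii) Let $F$ be convex and $L$-Lipschitz on the box $B$, and put $F^*(z)=\max_{v\in B}\{z\cdot v-F(v)\}$. Then $F^*$ is convex and Lipschitz, and
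$$F(v)=\max_{\|z\|_2\le L}\{z\cdot v-F^*(z)\},\qquad v\in B.$$
By (ii), $F(R_1,\dots,R_k)$ has dimension at most $k+2d$. Apply this to $F_1$ and $F_2$, and use (i). The size bounds follow from the displayed integrands and domains. ∎

**Proof of Corollary 4.4.** Suppose $\rho$ is continuous in law on $\mathcal L_H$. Let $\bar q_X$ be obtained by averaging $q_X$ over $n$ equal cells, and put $\rho^{(n)}(X)=\rho(\bar q_X(U))$. By Fact 2.2,
$$\rho^{(n)}(X)=\inf\{\rho(Y):A_Y(i/n)\ge A_X(i/n),\ 1\le i\le n\}.$$
As in Lemma 5.1, this is a convex risk measure. It satisfies Assumption 2.1, since
$$|\rho^{(n)}(X)-\rho^{(n)}(Y)|\le\|\bar q_X-\bar q_Y\|_\infty\le n\|X-Y\|_1.$$

The laws on $[0,H]$ form a compact space in the metric $\|q_X-q_Y\|_1$, which metrizes convergence in law. Since $\|\bar q_X-q_X\|_1\le H/n$, we have $\rho^{(n)}\to\rho$ uniformly on $\mathcal L_H$. By (2.3), $\Delta_\gamma(\rho,\rho^{(n)})\to0$. Now apply Theorem 4.1 to $\rho^{(n)}$.

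Conversely, an MDP that makes one transition into absorbing states shows that $\gamma|\rho(X)-\tilde\rho(X)|\le\Delta_\gamma(\rho,\tilde\rho)$ for finitely valued $X\in\mathcal L_H$. This extends to all of $\mathcal L_H$, because risk measures are 1-Lipschitz in the supremum norm. A saddle-point functional is continuous in law because its integrand is Lipschitz. A uniform limit of such functionals is therefore continuous in law. ∎
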